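# A Convexity Proof of the Model Provenance Set Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Model Provenance Set (MPS) looks for the sources of a language model by repeatedly running a permutation test and excluding the closest candidate. Its main theorem states that the output asymptotically contains every source, and equals the source set with probability at least $1-\alpha$. The existing proof tracks the asymptotic ordering of the test statistics and relies on an unproved tightness claim for the permutation distribution. We give a short, complete proof from one observation: the vectors with a sufficiently negative $t$-statistic form a convex cone. This makes the analysis of the sequential procedure deterministic. The proof needs no limit theorem, only one of the two separability inequalities, and only second moments. It also covers gaps that shrink with the sample size. The theorem's final clause, on vanishing levels $\alpha_N$, is false as printed. For fixed data distributions, we determine exactly the rates at which it holds.

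## 1 Introduction

An audit of a customized language model asks which existing models it was derived from. MPS (Qiu et al., 2026; Anonymous, 2026) answers with a set of candidates. Its main result, Theorems 3.2 and 3.3 of Anonymous (2026), gives two guarantees. The set contains all sources with probability tending to one (*coverage*). It equals the source set with asymptotic probability at least $1-\alpha$ (*exactness*). We call that manuscript *the source paper*.

The original proof passes through a stronger claim: the most extreme statistic belongs to a source at every stage. To show this, it expands all the studentized statistics and assumes a margin between sources and unrelated candidates. It also needs the permutation distribution to be tight under the alternative, which it asserts without proof.

In this paper, we avoid estimating the order of the statistics. Call a candidate *flagged* if its statistic lies below a negative threshold. By the triangle inequality, excluding one flagged candidate leaves the other flagged candidates flagged. Coverage therefore does not depend on which of them is excluded first.

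Our contributions are the following:

1. We reduce coverage and exactness to two events by a deterministic argument that uses only the triangle inequality (Proposition 3.1).
2. We control both events by Markov's inequality and a short tail bound, which proves the theorem under weaker hypotheses (Theorem 3.1). For a fixed distribution and level, the law of large numbers can replace the tail bound (Remark 3.1).
3. We refute the vanishing-level clause as printed and give its sharp correction (Theorem 3.1 and Proposition 3.2).

## 2 Problem Formulation

This section states the assumptions (Section 2.1) and the procedure (Section 2.2). Earlier work is reviewed in Appendix A.

### 2.1 Source set and assumptions

The candidate pool $\mathcal M=\{1,\dots,M\}$ consists of the sources $\mathcal M^*$ and the unrelated models $\mathcal U=\mathcal M\setminus\mathcal M^*$. We observe a matrix $L\in\mathbb R^{N\times M}$ with $N\ge2$. Its column $L_i$ lists the distances between candidate $i$ and the target on $N$ prompts. The rows are i.i.d., and their law may depend on $N$.

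For nonempty $\mathcal A\subseteq\mathcal M$, define the average column
$$Y_{\mathcal A}=\frac1{|\mathcal A|}\sum_{j\in\mathcal A}L_j .$$

**Assumption 2.1 (Separability).** *There is $\Delta_N>0$ with $\sqrt N\Delta_N\to\infty$ such that every nonempty $\mathcal S\subseteq\mathcal M^*$ contains a model $f_{\mathcal S}$ for which the entries of $L_{f_{\mathcal S}}-Y_{\mathcal S\cup\mathcal U}$ have standard deviation $\sigma\in(0,\infty)$ and mean $\theta\le-\Delta_N\sigma$.*

This is the first of the two inequalities in Assumption 2.1 of the source paper. Replacing $\Delta_N$ by $\min(\Delta_N,1)$, we assume $\Delta_N\le1$.

**Assumption 2.2 (Exchangeability of unrelated models).** *Within a row of $L$, the entries indexed by $\mathcal U$ are exchangeable.*

We use this only for exactness. The source paper uses the same hypothesis in its Appendix B.6, where it treats $\mathcal U$ as a null stage subject to its Assumption 3.1.

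### 2.2 The test-and-exclusion procedure

For $v\in\mathbb R^N$, let $z(v)=\sum_t v_t/\|v\|$, where $\|\cdot\|$ is the Euclidean norm and $z(0)=0$. Student's statistic of $v$ equals
$$z\sqrt{\frac{N-1}{N-z^2}},$$
a strictly increasing function of $z=z(v)$ (Efron, 1969). Here constant vectors receive the values $-\infty$, $0$ or $+\infty$ according to their sign. MPS only compares such statistics, so we may describe it with $z$.

For nonempty $\mathcal A\subseteq\mathcal M$, put
$$T_{\mathcal A}=\min_{i\in\mathcal A}z(L_i-Y_{\mathcal A}),\qquad 
p_{\mathcal A}=\frac{1+\#\{1\le r\le R:\ T^{(r)}_{\mathcal A}\le T_{\mathcal A}\}}{R+1}.$$
Each replicate $T^{(r)}_{\mathcal A}$ recomputes $T_{\mathcal A}$ after the entries indexed by $\mathcal A$ are permuted uniformly and independently within each row.

MPS starts from $\mathcal A=\mathcal M$ with a level $\alpha\in(0,1)$. While $p_{\mathcal A}\le\alpha$, it excludes from $\mathcal A$ a candidate attaining $T_{\mathcal A}$. It returns the set $\hat{\mathcal M}$ of excluded candidates. A singleton has $p_{\mathcal A}=1$, so the procedure always stops there.

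No set is tested twice. We may therefore draw the permutations for all sets in advance, so that every $p_{\mathcal A}$ is defined.

## 3 Methodology

We first define an order on distance vectors (Section 3.1), then bound the permuted statistics (Section 3.2), and finally state the guarantees (Section 3.3).

### 3.1 A convex cone behind the test statistic

Fix a threshold $x>0$, used only in the analysis, and let
$$\mathcal C=\{v: z(v)<-x\}=\Big\{v:\ \sum_t v_t+x\|v\|<0\Big\}.$$
This set excludes $0$ and is closed under positive scaling. By the triangle inequality, it is also closed under addition. Hence the relation
$$v\prec w\iff v-w\in\mathcal C$$
is transitive. We write $v\preceq w$ if $v\prec w$ or $v=w$.

Call $i\in\mathcal A$ *flagged in $\mathcal A$* if $L_i\prec Y_{\mathcal A}$. This forces $|\mathcal A|\ge2$. Since $Y_{\mathcal A}-Y_{\mathcal A\setminus\{i\}}=(L_i-Y_{\mathcal A})/(|\mathcal A|-1)$, excluding a flagged candidate raises the average:
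$$L_i\prec Y_{\mathcal A}\quad\Longrightarrow\quad Y_{\mathcal A}\prec Y_{\mathcal A\setminus\{i\}}. \tag{1}$$

The whole run is controlled by two events:

- $E_1$: for every nonempty $\mathcal S\subseteq\mathcal M^*$, the model $f_{\mathcal S}$ is flagged in $\mathcal S\cup\mathcal U$.
- $E_2$: every set $\mathcal A$ with a flagged member has $p_{\mathcal A}\le\alpha$.

**Proposition 3.1 (Deterministic recovery).** *On $E_1\cap E_2$, we have $\mathcal M^*\subseteq\hat{\mathcal M}$. If also $p_{\mathcal U}>\alpha$, then $\hat{\mathcal M}=\mathcal M^*$.*

### 3.2 Permuted statistics

The event $E_2$ is likely because a permuted column is rarely flagged, whatever the data are.

**Lemma 3.1 (Permutation tail).** *Let $D\in\mathbb R^{N\times m}$ have zero row sums. Let $v_t=D_{t,J_t}$, where $J_1,\dots,J_N$ are independent and uniform on $\{1,\dots,m\}$. Then $\Pr(v\in\mathcal C)\le e^{-2x^2/m^2}$.*

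### 3.3 Guarantees for the provenance set

**Theorem 3.1 (Coverage and exactness).** *Fix $M$ and let Assumption 2.1 hold. Suppose that $\alpha=\alpha_N$ and $R=R_N$ satisfy*
$$R\alpha\to\infty,\qquad \log(e/\alpha)=o(N\Delta_N^2). \tag{2}$$
*Then $\Pr(\mathcal M^*\subseteq\hat{\mathcal M})\to1$. If Assumption 2.2 also holds, then*
$$\Pr(\hat{\mathcal M}=\mathcal M^*)\ge1-\alpha-o(1).$$

For fixed $\alpha$, condition (2) says only that $R\to\infty$ and $\sqrt N\Delta_N\to\infty$. We thus obtain the source paper's coverage and exactness guarantees, its Eqs. (13) and (14), with no added hypothesis.

For $\alpha_N\to0$, the theorem gives $\Pr(\hat{\mathcal M}=\mathcal M^*)\to1$. The source paper claims this from $R_N\alpha_N\to\infty$ alone. When the row law is fixed, $\Delta_N$ can be taken constant, and our extra requirement becomes $\log(1/\alpha_N)=o(N)$. This requirement cannot be weakened.

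**Proposition 3.2 (Necessity of the rate).** *Suppose that $\alpha_N\to0$ and $R_N\alpha_N\to\infty$, but $\log(1/\alpha_N)$ is not $o(N)$. Then there is a fixed row law with one source, satisfying the source paper's hypotheses, for which $\Pr(\hat{\mathcal M}=\emptyset)\to1$ along a subsequence.*

**Remark 3.1 (Fixed law and level).** Suppose that the row law and $\alpha$ are fixed and that all centered distances have finite variance. Then Lemma 3.1 is unnecessary: the law of large numbers, applied to the observed data and to one permuted copy, suffices.

The proofs are in Appendix B. Sections B.1–B.3 contain the entire proof of Theorem 3.1.

## 4 Discussion

**Comparison with the original proof.** The original argument uses consistency of the variance estimates, an expansion of every statistic, tightness of the permutation distribution, and a probabilistic induction over correct exclusions. Its expansion has remainder $o_p(\sqrt N)$, which the signal $\sqrt N\Delta_N$ need not dominate when $\Delta_N\to0$.

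Here, implication (1) replaces both the comparison of statistics and the induction. Markov's inequality replaces the expansion and the variance estimates, and Lemma 3.1 proves the tail bound that was previously asserted. The second separability inequality and the $(2+\delta)$-th moments are never used.

**Role of exchangeability.** Coverage needs no exchangeability, but exactness does need $\mathcal U$ to be a null stage. For example, let $L_1,L_2,L_3$ have independent entries that are uniform on $[0,1]$, $[1,2]$ and $[2,3]$ respectively, and let $\mathcal M^*=\{1\}$. Both of the source paper's separability inequalities hold. However, Assumption 2.1 also holds with $\{1,2\}$ in place of $\mathcal M^*$. By Theorem 3.1, model 2 is then selected with probability tending to one.

## 5 Conclusion

The guarantees of MPS follow from a monotonicity property: excluding a flagged candidate raises the pool average in the order defined by the $t$-test. Coverage then reduces to two likely events, and exactness requires one further valid test on the unrelated models.

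**Limitation and further work.** The pool size is fixed, as in the source paper. Our finite-sample bounds (3) and (4) depend poorly on $M$ and are not suitable for choosing $N$ or $R$ in practice. Sharper dependence on $M$ would be needed to study large pools.

## A Related Work

This appendix covers the three lines of work on which the proof draws.

**Sequential model sets.** MPS adapts the test-and-elimination scheme of the model confidence set (Hansen et al., 2011). Qiu et al. (2026) state its guarantees in a different form, and the statements treated here are those of Anonymous (2026). Controlling a sequential procedure through monotonicity and a single true null is the sequential rejection principle of Goeman & Solari (2010). Our addition is the monotonicity (1) for statistics that are recentered after each exclusion.

**Permutation tests.** The rank argument in Appendix B.3 is classical (Dwass, 1957; Hemerik & Goeman, 2018), and the source paper uses it too. Deriving consistency from a bound on the permutation distribution that holds for every data set goes back to Hoeffding (1952). Kim et al. (2020) bound the power through Markov's and Chebyshev's inequalities. Dobriban (2021) reduces consistency to a single random transformation, as we do in (4).

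**Self-normalized sums.** For $m=2$, Lemma 3.1 is the bound $e^{-x^2/2}$ for symmetric variables noted by Efron (1969). Pinelis (2006) treats asymmetric variables by modifying the denominator, whereas MPS requires the ordinary one. The entropy step in our proof is the argument of Impagliazzo et al. (2012) for Chang's inequality, applied to an alphabet of size $m$.

## B Proofs

### B.1 Proof of Proposition 3.1

*Proof.* Whenever the active set has a flagged member, MPS continues by $E_2$. The candidate it excludes has the smallest statistic, so it is flagged too.

*Coverage.* The run therefore reaches a first active set $\mathcal A$ with no flagged member. By (1) and transitivity, $L_j\prec Y_{\mathcal A}$ for every $j\notin\mathcal A$. Put $\mathcal S=\mathcal A\cap\mathcal M^*$, so that $\mathcal A\subseteq\mathcal S\cup\mathcal U$. Then
$$Y_{\mathcal S\cup\mathcal U}-Y_{\mathcal A}=\frac1{|\mathcal S\cup\mathcal U|}\sum_{j\in\mathcal U\setminus\mathcal A}(L_j-Y_{\mathcal A})\in\mathcal C\cup\{0\}.$$
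If $\mathcal S$ were nonempty, $E_1$ would give $L_{f_{\mathcal S}}\prec Y_{\mathcal S\cup\mathcal U}\preceq Y_{\mathcal A}$, so $f_{\mathcal S}$ would be flagged in $\mathcal A$. Hence every source has been excluded.

*Exactness.* Suppose that $p_{\mathcal U}>\alpha$. By $E_2$, no $u\in\mathcal U$ has $L_u\prec Y_{\mathcal U}$. Applying $E_1$ and (1) repeatedly gives $Y_{\mathcal S\cup\mathcal U}\preceq Y_{\mathcal U}$ for every $\mathcal S\subseteq\mathcal M^*$. Thus no $u\in\mathcal U$ is flagged in any $\mathcal S\cup\mathcal U$. By $E_1$, MPS then excludes only sources until it reaches $\mathcal U$, where it stops. □

### B.2 Proof of Lemma 3.1

We use two textbook facts about Shannon entropy $H$. First, the entropy of a random vector is at most the sum of the entropies of its coordinates. Second, by Pinsker's inequality, a distribution $q$ on $m$ points satisfies $H(q)\le\log m-2\max_j|q(j)-1/m|^2$.

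*Proof.* Let $F=\{v\in\mathcal C\}$, and assume $\Pr(F)>0$. Put
$$q_t(j)=\Pr(J_t=j\mid F),\qquad \varepsilon_t=\max_j|mq_t(j)-1|,\qquad a_t=\mathbb E\big[|v_t|\,\big|\,F\big].$$
We claim that $-\mathbb E[v_t\mid F]\le\varepsilon_ta_t$. This is trivial if $\varepsilon_t\ge1$. Otherwise, checking each sign of $D_{t,j}$ gives
$$mq_t(j)\,\big(D_{t,j}+\varepsilon_t|D_{t,j}|\big)\ge(1-\varepsilon_t^2)D_{t,j},$$
and summing over $j$ proves the claim.

Jensen's inequality, the definition of $\mathcal C$ and Cauchy–Schwarz now give
$$x\|a\|\le x\,\mathbb E\big[\|v\|\,\big|\,F\big]<-\sum_t\mathbb E[v_t\mid F]\le\|\varepsilon\|\,\|a\|,$$
so $\|\varepsilon\|>x$. Given $F$, the vector $(J_t)_t$ is uniform on $m^N\Pr(F)$ points. Therefore
$$\log\big(m^N\Pr(F)\big)\le\sum_tH(q_t)\le N\log m-\frac{2\|\varepsilon\|^2}{m^2}\le N\log m-\frac{2x^2}{m^2}.\qquad\square$$

### B.3 Proof of Theorem 3.1

*Proof.* By Proposition 3.1, it suffices to show that $\Pr(E_1\cap E_2)\to1$ for a suitable $x$, and that $\Pr(p_{\mathcal U}\le\alpha)\le\alpha$ under Assumption 2.2.

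*The event $E_1$.* Let $v=L_{f_{\mathcal S}}-Y_{\mathcal S\cup\mathcal U}$. Its entries have mean $\theta<0$ and standard deviation $\sigma\le|\theta|/\Delta_N$. If $v\notin\mathcal C$, then
$$N|\theta|\le\Big|\sum_tv_t-N\theta\Big|+x\|v\|.$$
The right side has expectation at most $\sqrt N\sigma+x\sqrt N(\sigma+|\theta|)$. Markov's inequality and a union bound over $\mathcal S$ give
$$\Pr(E_1^c)\le2^M\,\frac{1+2x}{\sqrt N\Delta_N}. \tag{3}$$

*The event $E_2$.* If $\mathcal A$ has a flagged member, then $T_{\mathcal A}<-x$, so $(R+1)p_{\mathcal A}\le1+\#\{r:T_{\mathcal A}^{(r)}<-x\}$. Markov's inequality and a union bound over $\mathcal A$ give
$$\Pr(E_2^c)\le\frac{2^M}{\alpha}\Big(\frac1{R+1}+\beta\Big),\qquad \beta=\max_{\mathcal A}\Pr\big(T^{(1)}_{\mathcal A}<-x\big). \tag{4}$$
Given $L$, each centered permuted column picks an independent uniform entry from each row of the matrix $(L_i-Y_{\mathcal A})_{i\in\mathcal A}$. These rows sum to zero, so Lemma 3.1 gives $\beta\le Me^{-2x^2/M^2}$.

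Take $x=\big(N\Delta_N^2\log(e/\alpha)\big)^{1/4}$. By (2), we have $x=o(\sqrt N\Delta_N)$ and $x^2/\log(e/\alpha)\to\infty$. Hence $\beta/\alpha\to0$, and both (3) and (4) tend to zero.

*The test on $\mathcal U$.* Let $W$ be the submatrix of $L$ indexed by $\mathcal U$, and let $\pi_1,\dots,\pi_R$ be its sampled row-wise permutations. Draw one more, $\pi_0$, independently. By Assumption 2.2,
$$(W,\pi_1W,\dots,\pi_RW)\overset d=(\pi_0W,\pi_1\pi_0W,\dots,\pi_R\pi_0W).$$
The right side is exchangeable, because $\pi_0,\pi_1\pi_0,\dots,\pi_R\pi_0$ are i.i.d. and independent of $W$. Thus $(R+1)p_{\mathcal U}$ is the rank of the first of $R+1$ exchangeable numbers, with ties counted upward. At most $\alpha(R+1)$ of these numbers can have rank at most $\alpha(R+1)$, so $\Pr(p_{\mathcal U}\le\alpha)\le\alpha$. □

### B.4 Proof of Remark 3.1

*Proof.* Take $\Delta_N=\Delta\le1$ constant and $x=\Delta\sqrt N/2$. If the entries of $v$ are i.i.d. copies of a square-integrable $X$, the law of large numbers gives $z(v)/\sqrt N\to\mathbb EX/\sqrt{\mathbb EX^2}$, read as $0$ if $X=0$ almost surely.

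For the vectors defining $E_1$, this limit is at most $-\Delta/\sqrt2$, so $\Pr(E_1)\to1$. A centered permuted column has, unconditionally, i.i.d. entries of mean zero. Its limit is $0$, so $\beta\to0$ in (4). □

### B.5 Proof of Proposition 3.2

*Proof.* Choose $q\in(0,1)$ and a subsequence along which $\alpha_N\le e^{-2qN}$. Let $M=2$ and $\mathcal M^*=\{1\}$. Set $L_1=0$, and let $L_2$ have i.i.d. Bernoulli$(q)$ entries. The two centered distances are bounded and nondegenerate, with standardized means $\mp\sqrt{q/(1-q)}$. Both of the source paper's separability inequalities therefore hold with $\Delta_N=\sqrt q$. Its exchangeability assumption holds because the only null stages are singletons.

With probability tending to one, $L_2$ has at most $2qN$ ones. Given such data, each replicate reproduces $L$ with probability at least $2^{-2qN}$. This exceeds $2\alpha_N$ for large $N$ in the subsequence. The number of replicates tied with $T_{\mathcal M}$ then stochastically dominates a Binomial$(R_N,2\alpha_N)$ variable.

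By Chebyshev's inequality, this number is at least $R_N\alpha_N$ with probability at least $1-2/(R_N\alpha_N)\to1$. In that case $p_{\mathcal M}>\alpha_N$, and MPS returns $\hat{\mathcal M}=\emptyset$. □
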